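# The exact worst-case rate of a variable metric projection process for semidefinite linear variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be symmetric positive semidefinite, and let $g(x)=\frac12x^TAx-b^Tx$ attain its minimum over a closed convex set $C\subset R^n$ at $x^*$. Consider the relaxed gradient projection process in metrics $D_k$ subject only to $\alpha I\le D_k\le\beta I$. Assume that $\kappa=\beta/\alpha>1$, that $\|A\|\le2\alpha\beta/(\alpha+\beta)$, and that the relaxation factors lie in $[\lambda,1]$ with $\lambda>0$. We show that the worst case, over all dimensions, of

$$\frac{g(x_N)-g(x^*)}{\|x_0-x^*\|^2+g(x_0)-g(x^*)}$$

has exact order $N^{-2\sqrt\kappa/(1+\kappa)}$. This order is attained by a linear function on a simplex, with diagonal metrics whose entries change at most once. For $C=R^n$ the exact order is $N^{-4\sqrt\kappa/(1+\sqrt\kappa)^2}$. We also show that projected SOR with any fixed $\omega\in(1,2)$ admits no bound $O(1/N)$ on this quotient that is uniform in the dimension, even when $A$ has unit diagonal and $A$ and its triangular part have bounded norms.

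**Key words:** Variable metric projection; Linear variational inequality; Worst-case rate; Projected SOR.

## 1 Introduction

Let $C\subset R^n$ be closed and convex, and let $A$ be symmetric positive semidefinite. The problem LVIP$(A,b,C)$ asks for $x^*\in C$ with $\langle Ax^*-b,x-x^*\rangle\ge0$ for all $x\in C$. Its solutions are the minimizers of $g(x)=\frac12x^TAx-b^Tx$ on $C$. We assume that a solution $x^*$ exists. For a sequence $\{x_k\}\subset C$ define

$$f(x):=g(x)-g(x^*),\qquad f_k:=f(x_k),\qquad R^2:=\|x_0-x^*\|^2+f_0 .$$

[Zhu.1988] extended the iteration of [Man.1977] from the orthant to arbitrary $C$. Each step projects in a metric $D_k$ with $\alpha I\le D_k\le\beta I$, and no relation between successive metrics is required. Zhu proved that accumulation points are solutions and that the process converges for positive definite $A$, and asked what happens under weaker assumptions on $A$. Here we determine how far this theorem can be strengthened to a bound on $f_N/R^2$ that holds for semidefinite $A$ in every dimension.

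For gradient projection in a fixed metric, the classical bound is $O(1/N)$; see [Beck.2009]. Convergence, and rates of at least this order, are known when the changes of the metric obey a monotonicity or summability condition [Com.2014; Bon.2015; Sal.2017]. For merely bounded metrics, [Lee.2019] gives a bound $O(1/N)$ in which the initial distance is replaced by the largest distance from the initial level set to the solution set. The bounds of [Beck.2013] for cyclic coordinate methods likewise use the size of a level set. For polyhedral $C$, matrix splitting converges linearly, with constants that depend on the instance [Luo.1992]. These results do not decide whether the rate in terms of $R$ survives when the metrics are only bounded.

We show that it fails for every $\beta>\alpha$, and we find the rate that replaces it. Put

$$\theta:=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta}.\tag{1.1}$$

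For the process without implicit term ($E_k=0$ below) and with $\|A\|\le2\alpha\beta/(\alpha+\beta)$, the worst case of $f_N/R^2$ has exact order $N^{-\theta}$. If $C=R^n$, it has exact order $N^{-2\theta/(1+\theta)}$. For example, $\beta/\alpha=9$ gives $N^{-3/5}$ for variational inequalities and $N^{-3/4}$ for equations. The number $\theta$ is Kantorovich's bound for the cosine of the angle between $d$ and $D_kd$; see [Gus.1968]. We know of no earlier result in which it is the exponent of a sublinear rate.

All statements concern function values and are uniform in the dimension. The examples depend on $N$, so they do not describe the asymptotic rate on one fixed problem.

Section 2 proves a decay estimate for sequences. Section 3 applies it to the process, including the case $E_k\ne0$. Section 4 constructs the examples, the last of which concerns the projected SOR method of [Cry.1971].

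## 2 The decay of a descent sequence

In this section $0<\theta<1$ and $m\ge1$ are arbitrary, and

$$q:=\frac{1/\theta-1}{2m}.$$

The first lemma limits how far a descent step can move away from the origin.

**Lemma 2.1** Let $\|v\|\le1$, $0\le\delta<F$ and $e\ge0$. Suppose that

$$\langle v,x\rangle\ge mF-e,\qquad\langle v,X\rangle\le-\delta+e,\qquad\|X\|\le\delta/\theta+e .$$

Then, with $c$ depending only on $\theta$,

$$\|x+X\|\le(\|x\|+ce)\Big(\frac F{F-\delta}\Big)^q .$$

**Proof** If $\delta\le e$, then $\|X\|\le(1+1/\theta)e$ and the claim follows. Let $\delta>e$. By adding a coordinate in which $x$ and $X$ vanish, we may assume $\|v\|=1$. Put

$$\tilde x=x+ev,\quad\xi=\langle v,\tilde x\rangle\ge mF,\quad\eta=\|\tilde x-\xi v\|,\quad\tau=\sqrt{\theta^{-2}-1}.$$

The component of $X$ orthogonal to $v$ has norm at most

$$h:=\sqrt{(\delta/\theta+e)^2-(\delta-e)^2}\le\tau\delta+(1+1/\theta)e/\tau .$$

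Hence

$$\|\tilde x+X\|^2\le\xi^2+\eta^2-2\xi(\delta-e)+2\eta h+(\delta/\theta+e)^2=(\xi-\delta+e)^2+(\eta+h)^2 .$$

For $0\le t\le\delta$ let $P=\xi-t$, $Q=\eta+\tau t$ and $r(t)=\sqrt{P^2+Q^2}$. We have shown that $\|x+X\|\le r(\delta)+c'e$, with $c'$ depending only on $\theta$.

The largest eigenvalue of the quadratic form $P(\tau Q-P)$ is $(1/\theta-1)/2$, and $P\ge m(F-t)>0$. Therefore

$$\frac{r'}r=\frac{\tau Q-P}{P^2+Q^2}\le\frac{1/\theta-1}{2P}\le\frac q{F-t}.$$

Integrate over $[0,\delta]$ and use $r(0)\le\|x\|+e$. ∎

**Theorem 2.2** Let $x_k,v_k\in R^n$ and $a_k\ge\|v_k\|$. Let $\|x_0\|\le1$, $1\ge f_0\ge f_1\ge\dots\ge0$ and $\Delta_k=f_k-f_{k+1}$. Assume that for some $K\ge1$ and all $k\le l$ (reading $0/0$ as $0$):

1) $\Delta_k/K\le a_k^2\le K\Delta_k$;

2) $\langle v_k,x_k\rangle\ge mf_k-Ka_k\sqrt{f_k}$;

3) $\langle v_k,x_l-x_k\rangle\le f_l-f_k+Ka_k\sqrt{f_k}$;

4) $\theta\|x_l-x_k\|\le\sum_{i=k}^{l-1}\Delta_i/a_i+K\sqrt{f_k}$.

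Then $f_N\le K'(N+1)^{-1/(1+2q)}$ for all $N$, where $K'$ depends only on $K,\theta,m$.

**Proof** The constants $c_1,c_2,c_3$ below are positive and depend only on $K,\theta,m$. Fix $N$ with $f_N>0$. By 2), $a_i>0$ for $i\le N$. We first prove

$$1+\|x_N\|\le c_1f_N^{-q}.\tag{2.1}$$

Let $t_j=\sqrt K\,j^{-4}$. Since $a_0\le t_1$, for each $k\le N$ there is an integer $j(k)\ge1$ with

$$t_{j(k)+1}<\min_{i\le k}a_i\le t_{j(k)} .$$

Cut $[0,N]$ at the indices where $j(\cdot)$ takes a new value. Let $[k,l]$ be one of the resulting intervals and put $j=j(k)$. Different intervals have different $j$. We have $a_k\le t_j$, and

$$1/a_i<1/t_{j+1}\le(1+15/j)/t_j\qquad(k\le i<l).$$

By 2), 3) and 4), Lemma 2.1 applies to $x=x_k$ and $X=x_l-x_k$ with

$$v=\frac{v_k}{t_j},\quad F=\frac{f_k}{t_j},\quad\delta=\frac{f_k-f_l}{t_j},\quad e=\frac{K\sqrt{f_k}+15\delta/j}\theta .$$

We estimate $e$ in terms of $u=1+\|x_k\|$. From 2) we get $F\le Ku$, so

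$$\sqrt{f_k}=\sqrt{t_jF}\le Ku\,j^{-2}.$$

From 1) we get $f_k\ge\Delta_k\ge a_k^2/K>(j+1)^{-8}$, so $1/j\le2f_k^{1/8}$. Since $1-t\le8(1-t^{1/8})$ on $[0,1]$,

$$\delta/j\le2Ff_k^{1/8}(1-f_l/f_k)\le16Ku\,(f_k^{1/8}-f_l^{1/8}).$$

The lemma now gives

$$1+\|x_l\|\le(1+\|x_k\|)\Big[1+c_2\big(j^{-2}+f_k^{1/8}-f_l^{1/8}\big)\Big]\Big(\frac{f_k}{f_l}\Big)^q .$$

Multiply over all the intervals. The product of the square brackets is at most $\exp(3c_2)$, which proves (2.1).

By 2), $f_N\le a_N(\|x_N\|+K)$. Together with 1) and (2.1), this yields $\Delta_N\ge c_3f_N^{2+2q}$. If $f_{N+1}>0$, the convexity of $t^{-1-2q}$ gives

$$f_{N+1}^{-1-2q}\ge f_N^{-1-2q}+c_3 .$$

Thus $f_N^{-1-2q}\ge1+c_3N$ as long as $f_N>0$. ∎

## 3 Iterative process for a semidefinite linear variational inequality

Write $\|x\|_D=(x^TDx)^{1/2}$. For symmetric positive definite $D$, let $P_C^D$ be the projection onto $C$ in this norm.

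**Algorithm 3.1** [Zhu.1988] Starting from $x_0\in C$, compute

$$y_k=P_C^{D_k}\big[x_k-D_k^{-1}(Ax_k-b+E_k(x_{k+1}-x_k))\big],$$

$$x_{k+1}=\lambda_ky_k+(1-\lambda_k)x_k,$$

where $D_k$ is symmetric, $\alpha I\le D_k\le\beta I$, $0<\alpha<\beta$ and $0<\lambda\le\lambda_k\le1$.

Zhu requires $\lambda_k<1$. Admitting $\lambda_k=1$ does not affect our results; see the remark after Theorem 4.3. Put

$$d_k=x_{k+1}-x_k,\qquad B_k=\lambda_k^{-1}D_k+E_k,\qquad G_k=B_k-\tfrac12A .$$

By the variational characterization of the projection, a step is equivalent to $y_k=x_k+d_k/\lambda_k\in C$ together with

$$\langle w_k,z-y_k\rangle\ge0\quad\forall z\in C,\qquad w_k:=Ax_k-b+B_kd_k .\tag{3.1}$$

This determines $y_k$ uniquely when $B_k$ has positive definite symmetric part, as it does in all cases below.

**Theorem 3.2** Let $A$ be symmetric positive semidefinite and let LVIP$(A,b,C)$ have a solution $x^*$. Assume one of the following:

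a) $E_k=0$, $\|A\|\le2\alpha\beta/(\alpha+\beta)$, and $\theta$ is given by (1.1);

b) $\|A\|\le\Gamma$, $\|E_k\|\le\Gamma$, and there are $\gamma>0$ and $0<\theta<1$ such that

$$d^TG_kd\ge\gamma\|d\|^2,\qquad d^TG_kd\ge\theta\|d\|\,\|G_kd\|\qquad\forall k,\ \forall d .$$

Then Algorithm 3.1 satisfies

$$f_N\le KR^2(N+1)^{-\theta},$$

and, if $C=R^n$,

$$f_N\le KR^2(N+1)^{-2\theta/(1+\theta)} .$$

The constant $K$ depends only on $\alpha,\beta,\lambda$ and, in case b), on $\gamma,\Gamma,\theta$.

**Remark** Case a) includes the usual step condition $\|A\|\le\alpha$. In case b), the first inequality on $G_k$ is Zhu's descent condition, and it implies the second for some $\theta>0$.

**Proof** In case a) we have $G_k\ge\gamma I$ with $\gamma=\alpha^2/(\alpha+\beta)$. Taking $z=x_k$ in (3.1) shows that $\sigma_k:=-\langle w_k,d_k\rangle\ge0$. So in both cases

$$\Delta_k:=f_k-f_{k+1}=\sigma_k+d_k^TG_kd_k\ge\gamma\|d_k\|^2 .\tag{3.2}$$

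For $z\in C$, (3.1) gives $\langle w_k,z-x_k\rangle\ge-\sigma_k/\lambda_k$. By the convexity of $g$,

$$f(z)-f_k\ge\langle-B_kd_k,z-x_k\rangle-\Delta_k/\lambda .\tag{3.3}$$

Also $f(z)\ge\frac12\|z-x^*\|_A^2$ on $C$. Hence

$$\|z-x_k\|_A\le2\sqrt{2f_k}\qquad\text{if }z\in C,\ f(z)\le f_k .\tag{3.4}$$

Next we choose vectors $v_k$ and a matrix $0\le H\le I$ such that

$$\Delta_k\ge\theta\|v_k\|\,\|Hd_k\| .\tag{3.5}$$

In case b), take $v_k=-G_kd_k$ and $H=I$.

In case a), let $h=\sqrt{\alpha\beta}$, so that $\|A\|\le\theta h$. Take $v_k=-B_kd_k$ and $H=(I-A/(\theta h))^{1/2}$. From $(D_k-\alpha I)(\beta I-D_k)\ge0$ we get

$$u^TD_ku\ge\frac\theta{2h}\big(\|D_ku\|^2+h^2\|u\|^2\big).$$

With $u=d_k/\lambda_k$ it follows that

$$\Delta_k\ge\lambda_k\big(u^TD_ku-\tfrac12u^TAu\big)\ge\frac{\lambda_k\theta}{2h}\big(\|v_k\|^2+h^2\|Hu\|^2\big),$$

which implies (3.5).

Translate and scale so that $x^*=0$ and $R=1$; the case $R=0$ is trivial. Put $a_k=\max\{\|v_k\|,\sqrt{\gamma\Delta_k}\}$. We check the conditions of Theorem 2.2.

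Condition 1) follows from (3.2), because $B_k$ and $G_k$ are bounded.

The vector $v_k+B_kd_k$ is either $0$ or $\frac12Ad_k$. By (3.2) and (3.4), its inner product with $z-x_k$ is $O(a_k\sqrt{f_k})$ for $z=x^*$ and for $z=x_l$, $l\ge k$. Moreover $\Delta_k=O(a_k\sqrt{f_k})$. Thus (3.3) gives 3), and it gives 2) with $m=1$. If $C=R^n$, then $w_k=0$ and $\langle-B_kd_k,x_k-x^*\rangle=2f_k$, so 2) holds with $m=2$.

Finally, (3.2) and (3.5) give $\theta a_i\|Hd_i\|\le\Delta_i$. Since

$$\|x_l-x_k\|\le\sum_{i=k}^{l-1}\|Hd_i\|+O(\|x_l-x_k\|_A),$$

condition 4) follows from (3.4).

The exponent $1/(1+2q)$ equals $\theta$ for $m=1$ and $2\theta/(1+\theta)$ for $m=2$. ∎

## 4 The lower bounds

In the examples $\lambda_k=1$ and $N\ge2$. We write $\asymp$ for equality up to positive factors independent of $N$ and of the running index.

We first prescribe a path and then recover the problem from it. This idea is familiar from convex interpolation [Tay.2017].

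**Lemma 4.1** Let $z_0,\dots,z_J$ be a basis of $R^{J+1}$, and let $F_0,\dots,F_J>0$. For $0\le j<J$, let $T_j$ be a positive integer and $B^{(j)}$ a matrix with positive definite symmetric part. Suppose that $\ell_j:=B^{(j)}(z_j-z_{j+1})/T_j$ satisfies

$$\langle\ell_j,z_i\rangle\le F_i\ \text{ for all }i,\quad\text{with equality for }i=j,\ j+1 .\tag{4.1}$$

Let $A=0$, define $b$ by $\langle b,z_i\rangle=-F_i$, and let $C$ be either $\mathrm{conv}\{0,z_0,\dots,z_J\}$ or the cone generated by the $z_i$. Put $k_j=T_0+\dots+T_{j-1}$, and run Algorithm 3.1 from $z_0$ with $B_k=B^{(j)}$ for $k_j\le k<k_{j+1}$.

Then $x^*=0$ is the unique solution, $x_{k_j}=z_j$, and $f_k\ge F_j$ for $k\le k_j$.

**Proof** The function $g$ is positive on $C\setminus\{0\}$, so $x^*=0$. For the step $d_k=(z_{j+1}-z_j)/T_j$ we have $w_k=-b-\ell_j$. By (4.1), $\langle w_k,\cdot\rangle$ is nonnegative on $C$ and vanishes on the segment $[z_j,z_{j+1}]$. So (3.1) holds, and the process traverses this segment in $T_j$ equal steps. Along it $g$ decreases, since $F_j-F_{j+1}=\langle\ell_j,z_j-z_{j+1}\rangle>0$. ∎

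**Theorem 4.2** Let $0<\alpha<\beta$ and let $\theta$ be given by (1.1). There is $c=c(\alpha,\beta)>0$ such that for every $N$ some instance in $R^{N+1}$ has the following properties:

1) $A=0$, $E_k=0$, and $C$ is a simplex;

2) $D_0\le D_1\le\cdots$ are diagonal, with entries in $\{\alpha,\beta\}$;

3) $f_k\ge cR^2(k+1)^{-\theta}>0$ for all $k\le N$.

If the exponent $\theta$ in 3) is replaced by $\theta+\varepsilon$ with $\varepsilon>0$, then dimension $O(\log N)$ suffices. The constants then depend also on $\varepsilon$.

**Proof** In each round, the coordinates of weight $\beta$ shrink and those of weight $\alpha$ grow. One coordinate then changes its weight, which restores the balance between the two groups.

*The path.* Let $s=\sqrt{\beta/\alpha}$, $h=\sqrt{\alpha\beta}$ and $\bar\eta=(s-1)/(4s)$. We shall choose $\tau_0>0$ and positive integers $T_j$ so that $\eta_j:=T_j/\tau_j\le\bar\eta$, where recursively

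$$\mu_j=1-\eta_j,\quad\nu_j=1+s\eta_j,\quad\rho_j=\frac{\mu_j^2+\nu_j^2}2,\quad\varphi_j=\frac{s\mu_j-\nu_j}{s-1},\quad\tau_{j+1}=\frac{\rho_j}{\varphi_j}\tau_j .$$

These numbers satisfy

$$\tfrac12\le\varphi_j\le\mu_j\le\rho_j/\nu_j<\nu_j .\tag{4.2}$$

Put $S_j=\prod_{r<j}\rho_r$ and $F_j=h(s-1)S_j/\tau_j$, so that $F_{j+1}=\varphi_jF_j$.

Number the coordinates $0,\dots,J$, and let $\Pi_j$ be the orthogonal projection onto the coordinates greater than $j$. By (4.2) there is a vector $z_0$ with positive entries such that

$$\|z_0\|^2=2,\qquad\|\Pi_jz_0\|^2=\prod_{r<j}\rho_r/\nu_r^2\quad(0\le j<J).$$

Define

$$z_{j+1}=\mu_jz_j+(\nu_j-\mu_j)\Pi_jz_j,\qquad B^{(j)}=\beta(I-\Pi_j)+\alpha\Pi_j .\tag{4.3}$$

The matrices $B^{(j)}$ will be our metrics, so 2) holds. By induction, $\|z_j\|^2=2S_j$ and $\|\Pi_jz_j\|^2=S_j$ for $j<J$.

The last nonzero coordinate of $z_{j+1}-\nu_jz_j$ is $j$, and that of $z_0$ is $J$. Hence the $z_j$ form a basis.

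*Verification of (4.1).* From (4.3),

$$\langle\ell_j,z_i\rangle=\frac{F_j}{S_j}M_{ji},\qquad M_{ji}:=\frac{s\langle z_j,z_i\rangle-(s+1)\langle\Pi_jz_j,z_i\rangle}{s-1}.$$

We must show that $M_{ji}\le Y_{ji}:=S_jF_i/F_j$, with equality for $i=j,j+1$. Clearly $M_{jj}=Y_{jj}=S_j$. For $i\le j<J$ we have

$$Q_{ij}:=\langle z_i,\Pi_jz_j\rangle=S_i\prod_{i\le r<j}\rho_r/\nu_r .$$

Let $j\le i<J$ and assume $M_{ji}\le Y_{ji}$. By (4.2), $Q_{ji}\ge Y_{ji}$. Therefore

$$M_{j,i+1}=\mu_iM_{ji}-\frac{\nu_i-\mu_i}{s-1}Q_{ji}\le\varphi_iY_{ji}=Y_{j,i+1},$$

with equality when $i=j$. This settles all $i\ge j$.

Let $i\le j<J-1$ and assume $M_{ji}\le Y_{ji}$. By (4.2), $Q_{i,j+1}\ge\mu_jQ_{ij}$ and $Q_{ij}\le Y_{ji}$. Therefore

$$M_{j+1,i}\le\mu_jM_{ji}+\frac{s(\nu_j-\mu_j)}{s-1}Q_{ij}\le\frac{s\nu_j-\mu_j}{s-1}Y_{ji}\le\frac{\rho_j}{\varphi_j}Y_{ji}=Y_{j+1,i}.$$

The last inequality holds because

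$$(s\nu_j-\mu_j)(s\mu_j-\nu_j)=(s^2+1)\mu_j\nu_j-2s\rho_j\le(s-1)^2\rho_j .$$

This settles all $i\le j$, so Lemma 4.1 applies.

*The rate.* For $0<\eta_j\le\bar\eta$,

$$\log\varphi_j=-\frac{2s}{s-1}\eta_j+O(\eta_j^2),\qquad\log\frac{\rho_j}{\varphi_j}=\frac{s^2+1}{s-1}\eta_j+O(\eta_j^2).$$

Also $\rho_j/\varphi_j-1\asymp\eta_j$. Hence $\tau_{j+1}-\tau_j\asymp T_j$, and so $\tau_j\asymp k_j+1$. Since $\theta=2s/(s^2+1)$,

$$\log(F_{j+1}\tau_{j+1}^\theta)-\log(F_j\tau_j^\theta)=O(\eta_j^2).$$

Take $\tau_0=1/\bar\eta$, $T_j=1$ and $J=N$. Then $\sum\eta_j^2=\sum\tau_j^{-2}$ is bounded, so $F_j\asymp(j+1)^{-\theta}$. As $R^2=2+F_0$ is independent of $N$, we obtain 3).

For the last assertion, fix a small $\eta\le\bar\eta$ and take $\tau_0=1/\eta$, $T_j=\lfloor\eta\tau_j\rfloor$. Then $\eta/2\le\eta_j\le\eta$. If $\eta$ is small enough, $F_j\tau_j^{\theta+\varepsilon}$ is nondecreasing. For $k_j\le k\le k_{j+1}$ this gives

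$$f_k\ge F_{j+1}\ge F_j/2\ge c(k+1)^{-\theta-\varepsilon}.$$

The $\tau_j$ grow geometrically, so $k_J\ge N$ for some $J=O(\log N)$. ∎

The next example passes from a spectral measure to a finite matrix, as is usual in lower bounds for linear equations; compare [Nem.1992].

**Theorem 4.3** Let $0<\alpha<\beta$ and let $\theta$ be given by (1.1). There is $c=c(\alpha,\beta)>0$ with the following property. For every $N$ there is an instance with $C=R^n$, $n=N+O(1)$, $0<A\le\alpha I$, $b=0$, $E_k=0$ and $\alpha I\le D_k\le\beta I$, such that

$$f_k\ge cR^2(k+1)^{-2\theta/(1+\theta)}>0\qquad(k\le N).$$

**Proof** By scaling, assume $\alpha\beta=1$. Then $\alpha<1$ and $\alpha+\beta=2/\theta$. Put $\zeta=(1-\theta)/(1+\theta)$ and $n=N+k_0+2$, where the positive integer $k_0$ is chosen below.

Let $t_i$ and $\pi_i>0$ be the nodes and weights of the $n$-point Gauss rule for $t^{\zeta-1}dt$ on $(0,\alpha)$. Put $A=\mathrm{diag}(t_i)$ and $u=(\sqrt{\pi_i})$. Writing $l=k+k_0$, define

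$$x_k=c_k(I-A)^lu,\qquad c_0=1,\qquad c_{k+1}=(1+\chi_k/l)c_k,$$

with $\chi_k\in[0,\zeta]$ still to be chosen. The rule is exact up to degree $2n-1$. So for $r=0,1,2$ and $k\le N$,

$$x_k^TA^rx_k=c_k^2\int_0^\alpha t^{\zeta+r-1}(1-t)^{2l}dt=c_k^2\,\frac{\Gamma(\zeta+r)}{(2l)^{\zeta+r}}\big(1+O(1/l)\big).\tag{4.4}$$

Here $\Gamma$ is the gamma function; the integral differs from a beta integral by an exponentially small amount.

We need a symmetric $D_k$ with $\alpha I\le D_k\le\beta I$ and $D_kd_k=-Ax_k$. Such a matrix exists if

$$\Psi_k:=\|Ax_k\|^2+\|d_k\|^2+\frac2\theta\langle Ax_k,d_k\rangle\le0 .$$

Indeed, this inequality forces $d_k\ne0$, and it says that $e=-Ax_k-\frac{\alpha+\beta}2d_k$ has norm at most $\frac{\beta-\alpha}2\|d_k\|$. We may then take $D_k=\frac{\alpha+\beta}2I+U$, where $U$ is a multiple of a symmetric orthogonal matrix with $Ud_k=e$.

Now $d_k=(\chi_k/l)x_k-(1+\chi_k/l)Ax_k$. By (4.4), uniformly in $\chi_k\in[0,\zeta]$,

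$$\frac{l^2\Psi_k}{\|x_k\|^2}=\chi_k^2+\frac{2\zeta}{1-\zeta}\Big(\zeta\chi_k-\frac{\zeta(\zeta+1)}2\Big)+O(1/l),$$

with an implied constant independent of $k_0$ and $N$. The polynomial on the right vanishes at $\chi_k=\zeta$, and its derivative on $[0,\zeta]$ is at least $2\zeta^2/(1-\zeta)$. So $\Psi_k\le0$ for $\chi_k=\zeta-M/l$, provided $M$ is a large enough constant and $k_0>M/\zeta$.

With this choice $c_k\asymp l^\zeta$, and (4.4) gives $f_k=\frac12x_k^TAx_k\asymp l^{\zeta-1}$. Finally, $1-\zeta=2\theta/(1+\theta)$, and $R$ is independent of $N$. ∎

**Remark** For a fixed instance, $x_0,\dots,x_N$ depend continuously on the $\lambda_k$. So both theorems remain true, with $c$ halved, for a constant $\lambda_k<1$ close enough to $1$ (depending on $N$).

**Corollary 4.4** Fix $0<\alpha<\beta$ and $\lambda$, and put $\kappa=\beta/\alpha$. Consider all instances covered by case a) of Theorem 3.2.

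1) The supremum of $f_N/R^2$ over all dimensions is $\asymp N^{-2\sqrt\kappa/(1+\kappa)}$.

2) Restricted to $C=R^n$, it is $\asymp N^{-4\sqrt\kappa/(1+\sqrt\kappa)^2}$.

3) If $f_N\le K_nR^2/N$ holds for all $N$ and all these instances in $R^n$, then $K_n\ge e^{cn}$ for large $n$, with $c=c(\alpha,\beta)>0$.

**Proof** Parts 1) and 2) combine Theorems 3.2, 4.2 and 4.3. For 3), use Theorem 4.2 with $\theta+\varepsilon<1$ and $N=\lfloor e^{c'n}\rfloor$ for a small $c'>0$, adding zero coordinates if needed. This gives $K_n\ge c''N^{1-\theta-\varepsilon}$. ∎

When $E_k\ne0$, the rate $1/N$ can be lost even though no matrix changes. Let $A$ have unit diagonal, and let $L$ be its strictly lower triangular part. Projected SOR is Algorithm 3.1 with $C=R^n_+$, $\lambda_k=1$, $D_k=I/\omega$ and $E_k=L$. It replaces each coordinate $\xi$ in turn by $\max\{0,\xi-\omega\,\partial g/\partial\xi\}$. For $0<\omega<2$ it falls under case b) of Theorem 3.2, with $\gamma=1/\omega-1/2$.

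For $1<\omega<2$ define

$$p(\omega):=\inf_{m>1}\frac1{\log m}\log\frac{(m+1)^2}{\omega^2m}.$$

Taking $m$ large shows that $p(\omega)<1$. Taking $m=e^{2t}$ and using $\log\cosh t\le t^2/2$ shows that $p(\omega)\le\sqrt{2\log(2/\omega)}$. In particular $p(\omega)\to0$ as $\omega\to2$.

**Theorem 4.5** Let $1<\omega<2$ and $p(\omega)<p<1$. There are $c,\Gamma>0$, depending only on $\omega$ and $p$, with the following property. For every $N$ there is a solvable problem LVIP$(A,b,R^n_+)$, with $n=O(N\log N)$, such that:

1) $A$ is symmetric positive semidefinite with unit diagonal, and $\|A\|,\|L\|\le\Gamma$;

2) from a suitable $x_0\ge0$, projected SOR gives $f_k\ge cR^2(k+1)^{-p}>0$ for all $k\le N$.

**Proof** *A triangular model.* Choose $m>1$ and $0<r<1$ so that $\rho=\omega rm/(m+1)$ satisfies $\rho^2/m\ge m^{-p}$. This is possible because $p>p(\omega)$, and it implies $\rho>1$. Put

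$$T_j=\lceil Tm^j\rceil,\qquad\rho_j=\frac{\omega rT_{j+1}}{T_j+T_{j+1}}=\rho+O\big(1/(Tm^j)\big),$$

with $T$ so large that every $\rho_j>1$. Let $J=O(\log N)$ be the first index with $k_J\ge N$.

The matrix $H=(r^{|i-j|})_{0\le i,j\le J}$ is positive definite, with norm at most $(1+r)/(1-r)$. Let $B$ be $I/\omega$ plus the strictly lower triangular part of $H$. Its symmetric part is positive definite. With $e_j$ the coordinate vectors, set

$$Z_j=\prod_{i<j}\rho_i,\qquad z_j=Z_je_j,\qquad F_j=\frac{Z_j^2}{\omega T_j}.$$

The $i$-th entry of $\ell_j=B(z_j-z_{j+1})/T_j$ is

$$0\ \ (i<j),\qquad\frac{Z_i}{\omega T_i}\ \ (i=j,j+1),\qquad\frac{Z_jr^{i-j-1}(r-\rho_j)}{T_j}<0\ \ (i>j+1).$$

So Lemma 4.1 applies on $R_+^{J+1}$, with $B^{(j)}=B$ and the linear objective $\sum_i(F_i/Z_i)\xi_i$. Since $F_j\asymp(\rho^2/m)^j$ and $k_j+1\asymp m^j$, the value of this objective after $k\le N$ steps is at least $c(k+1)^{-p}$.

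*Realization by SOR.* Take $N+2$ mutually orthogonal copies of $R^{J+1}$, called layers $0,\dots,N+1$, with orthonormal bases $e_{l,i}$. In layer $0$ choose unit vectors $h_0,\dots,h_J$ with Gram matrix $H$. Define further unit vectors

$$h_{l,i}=\big(e_{l,i}+\sqrt{\omega-1}\,e_{l+1,i}\big)/\sqrt\omega\qquad(0\le l\le N).$$

The unknowns are $\xi_0,\dots,\xi_J$, followed by the $\xi_{l,i}$ in order of decreasing $l$. For a large $M>0$ let

$$V=\sum_i\xi_ih_i+\sum_{l,i}(\xi_{l,i}-M)h_{l,i},\qquad f=\tfrac12\|V\|^2+\sum_i(F_i/Z_i)\xi_i .$$

Up to an additive constant, $f$ has the form $g$, with $A$ the Gram matrix of all these unit vectors. Its minimum on the orthant is $0$, attained at $\xi_i=0$, $\xi_{l,i}=M$.

The two diagonal blocks of $A$ have absolute row sums at most $(1+r)/(1-r)$ and $2$. These numbers bound the norms of the blocks and of their triangular parts. Since $A\ge0$, the off-diagonal block is bounded as well. This proves 1).

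Start from $(\xi_i)=z_0$, $\xi_{0,i}=M-\sqrt\omega\langle h_0,e_{0,i}\rangle$, and $\xi_{l,i}=M$ for $l\ge1$. Then $V$ lies in layer $1$, and

$$R^2=1+\omega+\tfrac12(\omega-1)+F_0$$

is independent of $N$ and $M$.

We claim that before sweep $k$, for $0\le k<N$, the vector $V$ lies in layers $1,\dots,k+1$. Suppose this holds for some $k$. Layer $0$ is empty, so the derivative used to update $\xi_i$ is

$$F_i/Z_i+\sum_{j<i}H_{ij}\,\delta\xi_j,$$

where $\delta\xi_j$ are the changes already made in this sweep. Thus the $\xi_i$ make exactly one step of the triangular model.

Now consider $\xi_{l,i}$, and ignore its sign constraint for the moment. Suppose that $V$ has component $t$ along $e_{l,i}$ and component $0$ along $e_{l+1,i}$. The update changes $\xi_{l,i}$ by $-\sqrt\omega\,t$, and the two components become $0$ and $-\sqrt{\omega-1}\,t$. Layer $N+1$ is empty at the start of the sweep, and the layers are treated in decreasing order, so this applies to every such update. The content of each layer therefore moves up by one, which proves the claim.

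These finitely many changes do not depend on $M$. For large $M$, all $\xi_{l,i}$ stay positive, so their constraints are indeed inactive. Finally, $f_k$ is at least the objective value of the triangular model, which gives 2). ∎

**Remark** Two questions are left open.

1) The matrices $D_k$ in Theorem 4.3 need not be diagonal. What is the exact exponent for $C=R^n$ with diagonal metrics?

2) We do not claim that $p(\omega)$ is sharp. What is the exact exponent for projected SOR, and does the bound $O(R^2/N)$ also fail for $\omega\le1$?
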